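# Lossless Bases for Parameterized Group Equivariant Convolutional Neural Networks: Exact Symmetry Beyond the Crystallographic Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameterized group equivariant CNNs rotate a filter by expanding it in continuous basis functions and resampling it on the grid. With the usual bases, this is exact only for symmetries of the grid. We determine, for every lattice in every dimension and every finite orthogonal group, whether some basis makes all rotations in the group and all sub-pixel shifts act exactly and without loss of information. The answer is a finite condition on the group elements that are rational with respect to the lattice. It holds for every finite rotation group on the square grid and for the icosahedral group on the voxel grid. For planar rotations of order $2^k$, the basis can be exact on the whole Nyquist disc and have the decay exponent of the sinc function. The main step is a tiling theorem: finitely many lattices of equal covolume have a measurable common fundamental domain if and only if each commensurability class among them has one.

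## 1 Introduction

Group equivariant CNNs share each filter among several orientations. For quarter turns on a square grid, rotation permutes the pixels (Cohen & Welling, 2016). Rotations then compose exactly, preserve norms and respect convolution. The crystallographic restriction confines such constructions in the plane to rotations of order 1, 2, 3, 4 and 6.

Parameterized networks (PG-CNNs) reach finer groups by rotating continuous basis functions before sampling them (Weiler et al., 2018; Xie et al., 2022). Anonymous (2027) bounds their generalization error using a parameter count, which falls with the group size at fixed width, and the spectral norms of the rotated basis filters. That comparison of harmonic and Fourier bases leaves a more basic question open: **can any basis make a finer rotation behave as well as a quarter turn?**

We answer this question for all lattices and all finite groups. The contributions are as follows.

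- **A complete existence criterion.** A lossless basis exists exactly when certain subgroups of a finite abelian group have a common transversal (Theorem 4.3). If they do not, no continuous unitary action of the motion group extends the pixel shifts.
- **A local–global theorem for lattice tilings.** We reduce the measurable common fundamental domain problem of Kolountzakis (1997) to its commensurable case (Theorem 4.2). No independence assumption is needed, and the domain can be chosen symmetric and containing a ball.
- **Sharp results on the square grid.** Rotations of order $8,16,32,\dots$ admit bases with optimal exact bandwidth and decay. Orders divisible by three cannot reach that bandwidth (Theorem 4.4).

Section 3 fixes notation, Section 4 states the results, and Section 5 applies the criterion. Proofs are in the appendices.

## 2 Related work

**Equivariance on grids.** Hexagonal grids give exact sixfold symmetry (Hoogeboom et al., 2018). Harmonic, differential-operator and Fourier parameterizations give approximate equivariance for other angles (Weiler et al., 2018; Shen et al., 2020; Xie et al., 2022). Karras et al. (2021) restrict signals to a frequency disc and apply activations in the continuous domain. We borrow their activation, but retain every pixel image, whereas the disc discards at least a fraction $1-\pi/4$ of the spectrum. Finite oscillator models give unitary image rotations (Urzúa & Wolf, 2022), but do not address compatibility with convolution.

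**Common fundamental domains.** Kolountzakis (1997) constructed a measurable common fundamental domain when the dual lattices have a direct sum, and gave three commensurable lattices with none. Two lattices of equal covolume always have one (Han & Wang, 2001), even a bounded one (Grepstad & Kolountzakis, 2025; Spyridakis, 2026). Loukaki & Spyridakis (2026) settle three lattices with discrete sum. These results do not cover rotations by $30^\circ$, whose three lattices have a dense sum that is not direct. Our proof uses hypergraph colouring and the measurable local lemma. Its repeated repair of an almost perfect matching is inspired by absorption in design theory (Keevash, 2018).

## 3 Background

### 3.1 Parameterized filters

Let $\Lambda\subset\mathbb R^d$ be a lattice of covolume one, with dual $\Lambda^*$. Images and filters belong to $\ell^2(\Lambda)$. Let $G\subset O(d)$ be finite, and put $E_G=\mathbb R^d\rtimes G$. The translates of a continuous real function $\phi$ serve as the basis. For a finitely supported filter $w$ and $\gamma\in E_G$, set
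$$\psi_w=\sum_{u\in\Lambda}w_u\,\phi(\cdot-u),\qquad (A_\gamma w)(u)=\psi_w(\gamma^{-1}u).$$

We call $\phi$ **lossless for $G$** if $\gamma\mapsto A_\gamma$ extends to a strongly continuous orthogonal representation on $\ell^2(\Lambda)$ and
$$A_g(w*x)=(A_gw)*(A_gx)\qquad(g\in G).\tag{1}$$
In particular, the identity acts trivially, so elements of $\Lambda$ act as pixel shifts.

The basis is **exact on** a frequency ball $B$ if, whenever $X\in L^2(\mathbb R^d)$ has spectrum in $B$, each $A_\gamma$ maps the samples of $X$ to those of $X\circ\gamma^{-1}$.

### 3.2 Tiles and transversals

A *tile* of a lattice $L$ is a measurable set $\Omega$ with $\sum_{\lambda\in L}1_\Omega(\xi+\lambda)=1$ almost everywhere. Set relations are understood up to null sets.

Two lattices are *commensurable* if their intersection has finite index in both. The sum $M$ of finitely many commensurable lattices is a lattice. A *common transversal* is a set $S\subset M$ containing exactly one point of every coset in $M$ of each lattice. Its existence can be decided in the finite quotient of $M$ by their intersection.

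## 4 Main results

### 4.1 Existence of lossless bases

We first relate lossless bases to tiles.

**Lemma 4.1.**

(a) *If $\Omega=-\Omega$ is a $G$-invariant tile of $\Lambda^*$, then*
$$\phi(x)=\int_\Omega e^{2\pi i x\cdot\xi}\,d\xi\tag{2}$$
*is lossless for $G$. It is exact on $B$ if and only if $B\subset\Omega$.*

(b) *If the pixel shifts extend to a strongly continuous unitary representation of $E_G$ on $\ell^2(\Lambda)$, then $\Lambda^*$ has a $G$-invariant tile. Every lossless basis has the form (2) for such a tile.*

*Proof.* See Appendix B. □

**Theorem 4.2.** *Let $\mathcal L$ be a finite family of lattices of equal covolume in $\mathbb R^d$. It has a common tile if and only if each of its commensurability classes has a common transversal. In that case, if a finite group $G\subset O(d)$ permutes $\mathcal L$, the tile can be chosen $G$-invariant and containing a ball about the origin.*

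*Proof.* See Appendix C. □

**Remark 1.** Pairwise incommensurable lattices of equal covolume therefore always have a common tile. Two subgroups of equal finite index always have a common transversal, so Theorem 4.2 and Loukaki & Spyridakis (2026) together settle the case of three arbitrary lattices. We do not claim that the tile is bounded.

**Theorem 4.3.** *For every $\Lambda$ and every finite $G\subset O(d)$, the following are equivalent.*

1. *The pixel shifts extend to a strongly continuous unitary representation of $E_G$ on $\ell^2(\Lambda)$.*
2. *There is a lossless basis for $G$ that is exact on a ball about the origin.*
3. *The lattices $g\Lambda^*$, where $g$ ranges over the elements of $G$ with rational matrices in a basis of $\Lambda$, have a common transversal.*

*Proof.* Clearly 2 implies 1. Under 1, Lemma 4.1(b) gives a common tile of all the lattices $g\Lambda^*$. The family in 3 is the commensurability class of $\Lambda^*$, so Theorem 4.2 gives 3. Under 3, every class has a common transversal, since $G$ permutes the classes transitively. Apply Theorem 4.2 to the group generated by $G$ and $-I$, and then Lemma 4.1(a). □

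### 4.2 Bandwidth and decay on the square grid

**Theorem 4.4.** *Let $\Lambda=\mathbb Z^2$, and let $G=C_N$ be the rotation group of order $N$.*

(a) *If $N\ge8$ is a power of two, some lossless basis is exact on the Nyquist disc $\{|\xi|\le1/2\}$ and satisfies $\int|x|^\alpha\phi(x)^2dx<\infty$ for every $0<\alpha<1$.*

(b) *No lossless basis is exact on a larger disc or has a finite moment at $\alpha=1$.*

(c) *If $3$ divides $N$, no lossless basis is exact on the Nyquist disc.*

*Proof.* See Appendix D. □

The sinc basis has the same range of finite moments. Exact rotations of order $2^k$ thus cost nothing in the decay exponent.

### 4.3 Equivariance and spectral norms of the networks

A feature field is a tuple $(F_g)_{g\in G}$ of images. A motion $\gamma$ with linear part $g_0$ acts by $(\gamma F)_g=A_\gamma F_{g_0^{-1}g}$. The lifting and hidden layers are
$$F_g=(A_gw)*x,\qquad F'_g=\sum_{h\in G}(A_gw_{g^{-1}h})*F_h .$$
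For a Lipschitz function $\sigma$ with $\sigma(0)=0$, define $\tilde\sigma(x)$ by restricting the spectrum of $\sigma\circ\psi_x$ to $\Omega$ and sampling.

**Proposition 4.5.** *With a lossless basis, every network built from these layers and $\tilde\sigma$ is exactly $E_G$-equivariant on all of $\ell^2(\Lambda)$. The Lipschitz constant of $\tilde\sigma$ is at most that of $\sigma$. Rotating a filter preserves its convolution-operator norm.*

*Proof.* See Appendix B. □

**Remark 2.** Anonymous (2027) measures a basis of size $N_l$ by $D_l^2=\sum_{g,t}\|B_{t,g}\|_{\rm op}^2$, where $B_{t,g}$ is convolution with a rotated, sampled basis function. For $N_l$ translates of a lossless $\phi$, every term equals one, so $D_l=\sqrt{|G|N_l}$. A filter's operator norm is at least its $\ell^2$ norm. This value is therefore minimal among bases whose sampled copies have unit norm.

## 5 Examples

**Square pixels.** The only rational rotations of finite order are multiples of $90^\circ$, and these preserve $\mathbb Z^2$. The family in condition 3 has one member. Every $C_N$ therefore has a lossless basis, as does every finite dihedral group containing a coordinate reflection.

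**Voxels.** Take the icosahedron whose vertices are the cyclic permutations of $(0,\pm1,\pm(1+\sqrt5)/2)$. Its rational symmetries are signed permutation matrices. Its full group of order 120 therefore has a lossless basis on $\mathbb Z^3$.

**An obstruction.** Take rectangular pixels of aspect ratio $\sqrt3$ and $G=C_3$. The three dual lattices are the index-two subgroups of a hexagonal lattice, as in the example of Kolountzakis (1997). They cover that lattice, so no pair of points is a common transversal. No lossless basis exists.

## 6 Conclusion

A grid can carry exact symmetries far beyond its pixel permutations, and the only obstruction comes from rational group elements. These are existence results on the infinite grid. Rotated filters generally have infinite support, the activation is not pixelwise, and the general theorem does not give an explicit exact bandwidth. Efficient finite implementations remain open.

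## A Cited tools

**Lemma A.1** (Pippenger & Spencer, 1989; Kahn, 1996). *For every $n$ and $\varepsilon>0$ there is $\beta>0$ such that the following holds for all large $D$. A finite $n$-uniform hypergraph with degrees at most $D$ and codegrees at most $\beta D$ can be partitioned into at most $(1+\varepsilon)D$ matchings.*

The codegree of two vertices counts the edges containing both. Repeated edges are allowed, since one can add a private vertex to each edge.

**Lemma A.2** (Bernshteyn, 2023). *Consider a Borel family of constraints on finite colourings of a standard Borel probability space, each involving a bounded number of points. Suppose each constraint shares points with at most $\Delta$ others and fails with probability at most $p$ under independent uniform colours. If $p(\Delta+1)^8\le2^{-15}$, some measurable colouring satisfies all constraints.*

**Lemma A.3** (Hadwiger & Glur, 1951). *Two parallelograms of equal area can be cut into finitely many polygons that correspond under translations.*

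## B Lossless bases and tiles

**Proof of Lemma 4.1.** (a) Write $\hat w(\xi)=\sum_uw_ue^{-2\pi iu\cdot\xi}$. Then $\hat\psi_w=1_\Omega\hat w$. Since $\Omega$ is a tile, $w\mapsto\psi_w$ is an isometry onto the space of $L^2$ functions with spectrum in $\Omega$. Its inverse is sampling.

That space is invariant under $E_G$, and $A$ is the transported action. Moreover,
$$\widehat{A_gw}(\xi)=\hat w(g^{-1}\xi)\qquad(\xi\in\Omega),\tag{3}$$
which proves (1). If $B\subset\Omega$, every $X$ with spectrum in $B$ is the interpolant of its samples, so the basis is exact on $B$. Conversely, exactness for all translations forces $X$ to equal that interpolant, so $B\subset\Omega$.

(b) Let $\Pi$ be the spectral measure of the translations in the representation $\rho$. Its projections commute with pixel shifts, so they are Fourier multipliers on $\mathbb R^d/\Lambda^*$. Hence translation by $t$ has multiplier $e^{-2\pi it\cdot\Xi(z)}$ for a measurable map $\Xi$ into $\mathbb R^d$.

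Taking $t\in\Lambda$ gives $\Xi(z)\equiv z\pmod{\Lambda^*}$. Thus $\Omega=\{\xi:\Xi(\xi+\Lambda^*)=\xi\}$ is a tile, and $\Pi(Y)=0$ exactly when $|Y\cap\Omega|=0$. The identity $\rho(g)\Pi(Y)\rho(g)^{-1}=\Pi(gY)$ gives $g\Omega=\Omega$. If $\rho=A$, evaluating the translate of the unit impulse at the origin gives (2). □

**Proof of Proposition 4.5.** Translations commute with convolution. By (1), $A_\gamma$ conjugates convolution by $A_gw$ to convolution by $A_{g_0g}w$. This gives equivariance of both linear layers. Interpolation, composition with $\sigma$, spectral projection and sampling all intertwine the motions, and the three linear maps have norm one. Finally, (3) preserves $\|\hat w\|_\infty$. □

## C Proof of Theorem 4.2

Normalize the covolume to one, and number the commensurability classes $c=1,\dots,k$. Let $M_c$ and $M_c^-$ be the sum and intersection of class $c$.

If $\Omega$ is a common tile, then $(\Omega-\xi)\cap M_c$ is a common transversal for almost every $\xi$. This proves necessity. For sufficiency, fix common transversals $S_c\ni0$. The lattice $M_c$ has covolume $1/|S_c|$.

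### C.1 Reduction to a matching problem

Put $T_c=\mathbb R^d/M_c$ and $Z=\bigsqcup_cT_c$. The group $G$ acts on $Z$, freely almost everywhere. Define the *edge space*
$$\mathcal E=\mathbb R^d\times\prod_c(M_c^-)^{S_c},$$
with Lebesgue times counting measure. It is a closed cocompact subgroup of a Euclidean space $\mathbb R^q$. We write $B_R$ for the ball of radius $R$ about the origin.

A *role* is a tuple $v=(c,(s_b)_{b\ne c})$ with $s_b\in S_b$. Write $T_v=T_c$, and let $n$ be the number of roles. The edge $e=(x,m)$ has one vertex in each role:
$$\pi_v(e)=x+\sum_{b\ne c}(s_b+m_{b,s_b})\pmod{M_c}.$$
Let $\pi_v^0$ be the linear part of $\pi_v$. Its kernel $N_v$ is a lattice in $\mathbb R^q$. Define the marginals and the *load* of a function on $\mathcal E$ by
$$P_vF(z)=\sum_{\pi_v(e)=z}F(e),\qquad PF(z)=\sum_{g\in G}\sum_vP_vF(gz).$$
Then $\int_ZPF=n|G|\int_{\mathcal E}F$. A *matching* is a measurable set $K\subset\mathcal E$ with $P1_K\le1$.

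**Lemma C.1.** *If $P1_K=1$, then*
$$F(\xi)=\sum_{g\in G}\sum_m\sum_{s\in\prod S_c}1_K\Big(g\xi-\sum_c(s_c+m_{c,s_c}),\,m\Big)$$
*is the indicator of a $G$-invariant common tile.*

*Proof.* For every $m$, the set $\{s+m_{c,s}:s\in S_c\}$ is a common transversal of class $c$. Fix $L$ in class $c$ and $g\in G$. Summing over $gL$ and the transversal of its class amounts to summing once over $gM_c$. Hence
$$\sum_{\lambda\in L}F(\xi+\lambda)=P1_K(\xi+M_c)=1.$$
The function $F$ is nonnegative, integer-valued and $G$-invariant. □

Let $\mathcal C\subset\mathbb R^d$ be a fundamental cone for $G$. If $k=1$, take $m=0$ and let $x$ range over the intersection of $\mathcal C$ with the Voronoi cell of $M_1$. This proves the theorem, so assume $k\ge2$.

**Small intersections.** For $u\ne v$, the group $\pi_u^0(N_v)$ is infinite. If the roles have different classes, use $M_c\times\{0\}\subset N_v$, where $c$ is the class of $v$. Otherwise, vary a coordinate $m_{b,s}$ that occurs in $\pi_u$ but not in $\pi_v$. In both cases incommensurability gives an infinite image. Consequently, a coset of $N_u\cap N_v$ has $O(R^{q-1})$ points in $B_R$.

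Call $e$ *degenerate* if $\pi_u(e)=\pi_v(e)$ for some $u\ne v$. By the same argument, this confines $m$ to finitely many cosets of subgroups of infinite index. Each $N_v$ projects onto the group of all $m$. Thus each fibre of $\pi_v$ contains $O(R^{q-1})$ degenerate edges in $B_R$. Coincidences $\pi_u(e)=g\pi_v(e)$ with $g\ne I$ occur only on a null set.

**The initial matching.** Fix a nondegenerate $m^0$. For small $r>0$, put
$$K_0=\Big\{(x,m^0):x+\sum_cm^0_{c,0}\in B_r\cap\mathcal C\Big\}.$$
Let $z_v$ be the vertices of its apex. The $r$-balls about the distinct points $gz_v$ are disjoint. Consider $z=z^0+y$ in one of them, with centre $z^0$. A pair $(g,v)$ contributes to $P1_{K_0}(z)$ only if $gy\in\mathcal C$ and $gz^0=z_v$. These conditions determine $g$ and then $v$, so $K_0$ is a matching.

Write $P1_{K_0}=1_{Z_0}$. If $K\supset K_0$ in Lemma C.1, the tile contains $B_r$.

**A uniform fractional matching.** Convolve the indicators of bounded fundamental domains of all the $N_v$ in $\mathcal E$. Scale the result, $w_*$, to have integral $(|G|\prod_c|S_c|)^{-1}$. Each $\theta_v=P_vw_*$ equals the constant $|S_c|\int w_*$ on $T_v=T_c$. There are $\prod_{b\ne c}|S_b|$ roles in class $c$, so $Pw_*=1$.

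### C.2 The improvement step

Let $\mathcal H$ consist of the groups $\pi_u^0(N_v)$, $u\ne v$, and their images under $G$. For bounded $a$ on $Z$, define
$$\|a\|_*=\max_{H\in\mathcal H}\ \inf_\lambda\|\lambda*a\|_{\infty}.$$
Here $\lambda$ ranges over finitely supported probability measures on $H$, and the norm is taken on the torus containing $H$.

Convolving two such measures proves the triangle inequality. Thus $\|\cdot\|_*$ is a $G$-invariant seminorm, and it bounds the mean of $a$ on each torus. The closure of each $H$ has positive dimension. Approximating its Haar measure shows that the $r$-neighbourhood $Z_0^+$ of $Z_0$ satisfies
$$\|1_{Z_0^+}\|_*\le Cr.\tag{4}$$
Constants $C$ below are independent of $r,K,\eta$ and $R$. Errors written $O(\cdot)$ or $o(1)$ as $R\to\infty$ may depend on the other data.

Let $\mathcal N_\rho$ be the set of $t\in\mathcal E$ with $\operatorname{dist}(\pi_u^0t,0)<\rho$ for all $u$. For a bounded matching $K\supset K_0$, write $1_U=1-P1_K$. Call $K$ **$\eta$-good** if:

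- **(G1)** $\|P_v1_K-\theta_v\|_*\le\eta$ for every $v$.
- **(G2)** For every $u\ne v$, some finitely supported probability measure $\lambda$ on $N_v\cap\mathcal N_r$ satisfies $\lambda*(1_U\circ\pi_u)\le\eta$.

Condition (G1) implies $\|1_U\|_*\le C\eta$ and $|U|\le C\eta$.

**Lemma C.2.** *If $r$ is small enough and $0<\eta\le1$, every $\eta$-good matching $K$ admits an $(\eta/2)$-good matching $K'$ with $|K\triangle K'|\le C\eta$.*

The matching $K_0$ is $1$-good. Iterating the lemma gives indicators converging in $L^1$ to that of a matching with load one that contains $K_0$. Lemma C.1 then proves Theorem 4.2. It remains to prove Lemma C.2.

### C.3 Fractional completion

**Lemma C.3.** *There is $C_0$ such that the following holds. Let $K$ be $\eta$-good, and put $\delta=\min(1,C_0\eta)$. For all large $R$, there is $f=(1-\delta)1_K+w$ with*
$$Pf=1,\qquad \|P_vf-\theta_v\|_*=0,$$
$$0\le w\le CR^{-q}1_{B_{CR}}\Big(\eta+\sum_u1_U\circ\pi_u\Big).\tag{5}$$

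*Proof.* Juxtaposition with a measure denotes convolution, and $1$ in a product of measures denotes the unit mass at zero.

**Step 1: Averaging estimates.** Fix a nonzero, nonnegative, compactly supported Lipschitz function $\chi$, and put $\chi_R=R^{-q}\chi(\cdot/R)$. For bounded $\Phi$ and a fixed finitely supported probability measure $\lambda$,
$$\lambda*(\chi_R\Phi)=\chi_R\cdot(\lambda*\Phi)+O(R^{-q-1}).\tag{6}$$
The error is supported in $B_{CR}$.

Let $\mu_v$ be the probability measure on $N_v$ proportional to $\chi_R$. If $\lambda$ is supported on $N_v$, then $\|\mu_v\lambda-\mu_v\|_1=O(1/R)$. For bounded $F$ with bounded support,
$$\mu_vF=c_v\chi_R\cdot(P_vF)\circ\pi_v+O(R^{-q-1}),\tag{7}$$
where $c_v>0$ is constant. For $u\ne v$, insert a nearly optimal $\lambda$ on $N_u$ and use (6). This gives
$$\|\mu_u\mu_vF\|_\infty\le(C\|P_vF\|_*+o(1))R^{-q}.\tag{8}$$

**Step 2: An exact signed completion.** Put
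$$h=w_*-1_K,\qquad a_v=P_vh-\theta_v1_U.$$
Then $\|a_v\|_*\le C\eta$ and $\sum_{g,v}a_v(gz)=0$.

Let $Q_v=\prod_{u\ne v}(1-\mu_u)$, and let $\bar Q_v$ be its image under $\pi_v^0$. On each $T_c$, define $\bar Q$ as the convolution of all $g\bar Q_u$ with $gT_u=T_c$. As an operator on functions on $Z$, it commutes with $G$.

For each $H\in\mathcal H$, the measure $\bar Q$ has a finitely supported factor of total mass zero on $H$. Averaging over larger and larger boxes in $H$ sends that factor to zero in $\ell^1$. Hence $\|\bar Qa\|_*=0$ for every bounded $a$.

On $T_v$, write $\bar Q=\bar Q_v\bar Q'_v$ by separating the factor $(g,u)=(I,v)$, and put $b_v=\bar Q'_va_v$. Let $\tilde b_v$ be $b_v\circ\pi_v$ restricted to a fixed bounded fundamental domain of $N_v$. Define
$$j=h-\Big(\prod_u(1-\mu_u)\Big)h-\sum_v\mu_vQ_v\tilde b_v.$$
Since $P_v$ annihilates every term with a factor $1-\mu_v$,
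$$P_vj=P_vh-\bar Qa_v,\qquad Pj=1_U.\tag{9}$$

**Step 3: Positivity.** Each factor of $\bar Q'_v$ has the form $1-\bar\mu$, where $\bar\mu$ is asymptotically invariant on a group in $\mathcal H$. Thus $\|b_v-a_v\|_\infty\le C\eta$ for large $R$. Replacing $b_v$ by $a_v$ changes $j$ by at most $C\eta R^{-q}$.

Now expand the products. By (8), terms with at least two averaging measures are bounded by $C\eta R^{-q}$. Equation (7) evaluates the remaining terms, giving
$$\Big\|j-\sum_vc_v\chi_R\cdot(\theta_v1_U)\circ\pi_v\Big\|_\infty\le C\eta R^{-q}.$$
The displayed sum is nonnegative, and $j$ is supported in some $B_{C_1R}$.

Let $w_R$ be the convolution of $w_*$ with the uniform distribution on $\mathcal E\cap B_{2C_1R}$. It has marginals $\theta_v$, is at most $CR^{-q}$, and is at least $R^{-q}/C$ on $B_{C_1R}$. For large enough $C_0$, the function $w=(1-\delta)j+\delta w_R$ satisfies (5). The other assertions follow from (9). □

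### C.4 Rounding

In a weighted hypergraph, loads and codegrees are sums of edge weights.

**Lemma C.4.** *For $n$ and $\delta,\varepsilon\in(0,1]$, there is $\beta>0$ with the following property. Let $\kappa,w\ge0$ be weights on a finite $n$-uniform hypergraph, with $\kappa+w$ of load at most one. Suppose $\kappa\le1-\delta$ is supported on a matching and $w$ has codegrees at most $\beta$. Then some random matching contains each edge $e$ with probability $(1-\varepsilon)(\kappa+w)(e)$.*

*Proof.* Suppose first that $\kappa=0$. Replace $e$ by $\lfloor Dw(e)\rfloor$ copies for large $D$, apply Lemma A.1, and choose a random colour class. This gives the required lower bound on each probability. Random deletion gives equality.

In general, keep each edge independently with probability $\kappa(e)$. Call a vertex *free* if it is uncovered, and an edge *free* if all its vertices are. Every edge is free with probability at least $\delta^n$. Set
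$$w'(e)=w(e)\,\frac{1[e\text{ free}]}{\Pr(e\text{ free})}.$$
Its codegrees are at most $\beta\delta^{-n}$.

The $w$-load at a vertex $z$ is at most $\Pr(z\text{ free})$. Conditional on $z$ being free, its $w'$-load therefore has mean at most one. Each remaining coin changes this load by at most $n\beta\delta^{-n}$, and the maximal changes sum to at most $n\delta^{-n}$.

Conditioning on an edge $e\ni z$ being free fixes at most $n$ further coins. The mean is then at most $1+n^2\beta\delta^{-n}$. By the Efron–Stein inequality, the variance is at most $n^2\beta\delta^{-2n}$.

Delete all edges meeting a vertex of load above $1+\varepsilon/4$, and divide the weights by $1+\varepsilon/4$. For small $\beta$, Chebyshev's inequality shows that each edge retains expected weight at least $(1-\varepsilon/2)w(e)$. Apply the first case with $\varepsilon/2$, add the edges kept initially, and delete edges at random to obtain equality. □

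**Lemma C.5.** *Fix a bounded matching $K$ and $C,\delta,\varepsilon,\rho>0$. For large $R$, suppose $f'=\kappa+w'$ satisfies*
$$Pf'\le1,\qquad0\le\kappa\le(1-\delta)1_K,\qquad0\le w'\le CR^{-q}1_{B_{CR}}.$$
*Then there are a matching $J\subset\{f'>0\}$ and finitely supported probability measures $\lambda_v$ on $N_v\cap\mathcal N_\rho$ such that*
$$\|(g\pi_u^0\lambda_v)*X\|_\infty\le\varepsilon\qquad(g\in G,\ u\ne v)\tag{10}$$
*for every $X$ of the form $P_{v'}(1_J-f')$ or $P_{v'}((1_J-f')1_K)$.*

*Proof.* Let $\Gamma=\sum_cM_c$. Discard a null set invariant under the countable group $\Gamma\rtimes G$, so that all data are Borel and all almost-everywhere statements hold.

Remove the degenerate edges. None belongs to $K$, so this changes each marginal by $O(1/R)$. The remaining support of $f'$ is an $n$-uniform hypergraph on $Z/G$, in which $w'$ has codegrees $O(1/R)$. Fix $R$ large enough for Lemma C.4.

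**Step 1: Random finite clusters.** Join two vertices if they share an edge or differ by one of a fixed finite set of generators of $\Gamma$. Lift the tori to bounded fundamental domains. Adjacent vertices then have lifts related by a fixed finite subset of $\Gamma\rtimes G$. This group is virtually abelian, so graph balls of radius $l$ have size at most a polynomial $p(l)$.

We use exponential clocks, in the spirit of Miller et al. (2013). Give each vertex $y$ an independent exponential variable $E_y$. Assign $z$ to the $y$ minimizing $E_y/\omega_z(y)$, where
$$\omega_z(y)=(1-\tau)^{\operatorname{dist}(y,z)}1[\operatorname{dist}(y,z)\le l].$$
Neighbours $z,z'$ receive the same centre with probability at least
$$\frac{\sum_y\min(\omega_z(y),\omega_{z'}(y))}{\sum_y\max(\omega_z(y),\omega_{z'}(y))}\ge1-\tau-2p(l)(1-\tau)^l.$$
Choose $\tau$ small and then $l$ large.

In each cluster, apply Lemma C.4, using an independent uniform variable at its centre. The distributions can be selected in a Borel way by solving finite linear programs. The union is a random matching $J$. Each nondegenerate edge has inclusion probability between $(1-\varepsilon/8)f'(e)$ and $f'(e)$.

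The outcome at a vertex depends on variables within a bounded distance, through boundedly many comparisons of clocks and thresholds. Round these variables to a fine finite set of equally likely values, breaking ties by a Borel order. This changes each local outcome with uniformly small probability. We may therefore assume finite uniform variables and $\|\mathbb EX\|_\infty\le\varepsilon/2$.

**Step 2: Uniform averages.** Let $\lambda_v$ be uniform on $N_v\cap\mathcal N_\rho\cap B_L$, where now $L\to\infty$. This set has at least a constant times $L^q$ points. Indeed, partition $\prod_uT_u$ into small cells, take the cell receiving the most points of $N_v\cap B_{L/2}$, and form differences.

By the small-intersection estimate, $\pi_u^0\lambda_v$ has atoms of size $O(1/L)$. It is supported on elements of word length $O(L)$ in $\Gamma$.

Consider the average in (10) at one point. Each variable changes it by $O(1/L)$, and the maximal changes sum to $O(1)$. By McDiarmid's inequality, it deviates from its mean by more than $\varepsilon/2$ with probability at most $2e^{-cL}$. Each such event shares variables with only polynomially many others in $L$. Lemma A.2 gives a measurable choice avoiding all of them. □

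### C.5 Proof of Lemma C.2

Take $f=(1-\delta)1_K+w$ from Lemma C.3. To keep $K_0$ fixed, we must discard the restriction $w^\sharp$ of $w$ to edges with a vertex in $Z_0$. We claim that, for large $R$,
$$P_vw^\sharp\le C(\eta1_{Z_0}+r1_U+r\eta).\tag{11}$$

By (5), it suffices to estimate $P_v(\chi_R\Phi)$ for a suitable Lipschitz cutoff $\chi$ and
$$\Phi=\eta\,1_{Z_0}\circ\pi_{u'}\quad\text{or}\quad\Phi=(1_U\circ\pi_u)(1_{Z_0}\circ\pi_{u'}).$$
In the second case we may assume $u\ne u'$, since $U\cap Z_0=\varnothing$.

A factor with role $v$ is constant on the fibre and comes out of the sum. By (6), the remaining factors can be averaged against any fixed $\lambda$ on $N_v$, at a cost of $O(1/R)$. A single remaining factor $1_U$ contributes $C\eta$, and a single factor $1_{Z_0}$ contributes $Cr$. If both remain, the measure from (G2) bounds their average by $\eta\,1_{Z_0^+}\circ\pi_{u'}$. By (4), this contributes $Cr\eta$. This proves (11).

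Put $f'=(1-\delta)1_{K\setminus K_0}+w-w^\sharp$. Its edges avoid $Z_0$, and
$$f-f'-1_{K_0}=w^\sharp-\delta1_{K_0}.$$
Equations (4) and (11) give
$$\|P_v(f'+1_{K_0})-\theta_v\|_*\le Cr\eta,\qquad 0\le1-1_{Z_0}-Pf'\le Cr(\eta+1_U).\tag{12}$$

Choose $\rho$ so small that $\operatorname{supp}\lambda+\mathcal N_\rho\subset\mathcal N_r$ for each of the finitely many measures witnessing (G2). Apply Lemma C.5 with $\varepsilon=r\eta$, and set $K'=K_0\cup J$.

By (10) and (12), this bounded matching satisfies (G1) with bound $Cr\eta$. It satisfies (G2) with bound $Cr\eta$, using the measures $\lambda*\lambda_v$. Fix $r$ so that $Cr\le1/2$.

Finally, integrating (10) for the second type of $X$ gives
$$|J\cap K|\ge(1-\delta)|K\setminus K_0|-C\varepsilon.$$
Thus $|K\setminus K'|\le C\eta$. Also $n|G||K|=|Z|-|U|$ and $n|G||K'|\le|Z|$. Hence $|K\triangle K'|\le C\eta$. □

## D Proof of Theorem 4.4

Identify $\mathbb R^2$ with $\mathbb C$. For a tile $\Omega$, write $\omega(h)=|\Omega\triangle(\Omega+h)|$. For $0<\alpha<2$, Plancherel's theorem gives
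$$\int|x|^\alpha\phi(x)^2dx=c_\alpha\int\frac{\omega(h)}{|h|^{2+\alpha}}\,dh.\tag{13}$$

### D.1 Construction for powers of two

Put $\zeta=e^{2\pi i/N}$ and $n=N/4$. The numbers $1,\zeta,\dots,\zeta^{n-1}$ are independent over $\mathbb Q(i)$. By Kronecker's theorem, the map $\xi\mapsto(\zeta^j\xi\bmod\mathbb Z^2)_{0\le j<n}$ has dense image. We combine this density, used by Kolountzakis (1997), with a fixed dissection.

The regular $N$-gon $\Pi=\bigcap_j\zeta^j[-\frac12,\frac12]^2$ contains the Nyquist disc. We construct a set $E$ whose rotations $\zeta^jE$, $0\le j<n$, project injectively to a partition of $(0,\frac12)^2\setminus\Pi$. Then
$$\Omega=\Pi\cup\bigcup_{j=0}^{N-1}\zeta^jE$$
is an invariant tile.

Decompose $(0,\frac12)^2\setminus\Pi$ into maximal dyadic squares. There are $O(1/s)$ of side $s$, so $\sum s^\beta<\infty$ for every $1<\beta<2$.

To process a square of side $s$, cut it into $n$ equal rectangles $Q_j$. Apply Lemma A.3 to the rectangles $\zeta^{-j}Q_j$ and take a common refinement. This gives convex polygons $Y_l$ and vectors $t_{jl}$ with
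$$Q_j=\bigsqcup_l(\zeta^jY_l+t_{jl}).$$
Use the same dissection, up to scale, for all squares.

Shrink each $Y_l$ about an interior point by a factor $1-\delta$, obtaining $Y_l'$. By density, choose $\xi_l$ so that $\zeta^j(Y_l'+\xi_l)$ projects into $\zeta^jY_l+t_{jl}$ for all $j$. Add $Y_l'+\xi_l$ to $E$.

The uncovered part of the square has area at most $2\delta s^2$. Its boundary consists of boundedly many segments of length $O(s)$. It therefore has at most $\min(Cs/t,\,2\delta s^2/t^2)$ maximal dyadic squares of side $t$. Splitting the sum at $t=\delta s$ gives
$$\sum t^\beta\le C_\beta\,\delta^{\beta-1}s^\beta.$$

Repeat on these squares, taking $\delta=4^{-l}$ in generation $l\ge1$. The uncovered area tends to zero, and $\sum s^\beta$ over all generations is finite for every $1<\beta<2$.

Each square contributes boundedly many convex pieces of diameter $O(s)$. For $|h|\le1$, it follows that
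$$\omega(h)\le C|h|+C\sum\min(s^2,s|h|)\le C_\beta|h|^{2-\beta}.$$
Choosing $\beta<2-\alpha$ in (13) proves (a). □

### D.2 Obstructions

A disc of radius greater than $1/2$ overlaps its translate by $(1,0)$, so no tile contains it. The function $\omega$ is subadditive and tends to $2$ at infinity. Hence $\omega(h)\ge c|h|$ near zero, and (13) diverges at $\alpha=1$. With Lemma 4.1, this proves (b).

For (c), suppose that a tile $\Omega$ contains the Nyquist disc $D$ and is invariant under $\zeta=e^{2\pi i/3}$. Put
$$H(\xi)=\operatorname{dist}(\xi_1,\mathbb Z)+\operatorname{dist}(\xi_2,\mathbb Z).$$
The pairwise distances between three points on a circle of length one sum to at most one. Since $\xi+\zeta\xi+\zeta^2\xi=0$,
$$H(\xi)+H(\zeta\xi)+H(\zeta^2\xi)\le2.$$
Integrate over the invariant set $\Omega\setminus D$, whose area is $1-\pi/4$. Periodicity gives $\int_\Omega H=1/2$, and direct integration gives $\int_DH=1/3$. Thus $1/2\le2(1-\pi/4)$, or $\pi\le3$, a contradiction. □
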